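\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{mathtools}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\mathsf{E}}
\newcommand{\pD}{\mathsf{D}}
\newcommand{\pS}{\mathsf{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Polynomial-time approximation of least trimmed squares for sub-Gaussian designs with a small-ball property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Practical algorithms for the least trimmed squares (LTS) and its sparse version stop at local solutions, although the robustness of these estimators is a property of the global minimizer.
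This paper gives global guarantees in randomized polynomial time for covariates sampled from any unknown sub-Gaussian law with a small-ball property.
First, a $k$-sparse coefficient vector in $\R^d$ is recovered within a constant multiple of the noise level from $(k\log d)^{O(1)}$ samples, a fraction $\varepsilon$ of which may be arbitrary in both covariates and response.
Second, with $d^{O(1)}$ uncorrupted covariate vectors and arbitrary responses, the LTS objective with trimmed fraction $\varepsilon$ is minimized within a factor $1+\delta$, up to an exponentially small additive term.
Both results require $2\varepsilon+\pi<1$, where $\pi$ is the small-ball probability, so every $\varepsilon<1/2$ is allowed when the one-dimensional marginals have uniformly bounded densities.
The exponents are large and depend on $\varepsilon$, $\delta$, and the constants of the law.
The main tool is a central limit theorem for projections along arbitrary sub-Gaussian directions.
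\end{abstract}

\section{Introduction}\label{sec:intro}
A few gross errors can ruin a least squares fit.
The least trimmed squares (LTS) of \citet{rousseeuw1984} protects against them by fitting only the best $h$ of the $n$ samples.
For responses $y\in\R^n$ and a design $X=(x_1,\ldots,x_n)^\top\in\R^{n\times d}$, it reads
\begin{equation}\label{problem:LTS}
    \underset{\beta\in\R^d}{\mbox{minimize}}\quad T_h(y-X\beta),\qquad
    T_h(r)\coloneqq\min_{H\subset[n],\,|H|=h}\ \sum_{i\in H}r_i^2 .
\end{equation}
An intercept is represented by a constant column of $X$.
In high dimensions one restricts $\beta$ to be sparse, or solves the sparse LTS (SLTS) of \citet{alfons2013}:
\begin{equation}\label{problem:SLTS}
    \underset{\beta\in\R^d}{\mbox{minimize}}\quad \frac14T_h(y-X\beta)+\lambda\|\beta\|_1 .
\end{equation}

The algorithms in common use are local.
The concentration steps of \citet{rousseeuw2006} and their sparse analogue \citep{alfons2013} alternate between $\beta$ and $H$.
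\citet{yagishita2024} rewrote \eqref{problem:SLTS} through the Moreau envelope of $T_h$, and showed that a proximal gradient method converges linearly to a local minimizer of the rewritten problem.
The quality of that minimizer is left to a multistart heuristic.
Global minimization is NP-hard for arbitrary data \citep{bernholt2005}, and the worst-case cost of global methods \citep{mount2014,meng2026} is not polynomial in $d$.
It is therefore natural to ask for which random designs the global problem is tractable.

Existing answers restrict either the fraction of outliers or the form of the design.
For a sufficiently small fraction, error bounds are available for local minimizers \citep{yang2018}, for sparse regression with Gaussian design \citep{liu2020}, and for dense regression with sub-Gaussian design \citep{dhpt2025}.
With Gaussian design and outliers only in the responses, $\ell_1$ regression tolerates a fraction of about $0.239$ \citep{karmalkar2019price}.
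Larger fractions are reached by the list-decoding algorithms of \citet{karmalkar2019} and \citet{raghavendra2020}.
They need $d^{O(1)}$ samples and a sum-of-squares certificate of anti-concentration, which those papers supply for Gaussian and certain other rotationally invariant laws.
\citet{bakshi2024} extended such certificates to a class that includes anti-concentrated bounded product laws and uniform laws on $\ell_p$ balls, at the price of quasi-polynomial time.
The statistical theory of the LTS needs no such structure.

This paper shows that polynomial time does not need it either.
We assume that the covariates are sub-Gaussian and that every slab of a fixed width around a hyperplane through the origin has probability at most $\pi$.
The law is otherwise arbitrary and unknown.
For a trimmed fraction $\varepsilon$ with $2\varepsilon+\pi<1$, we give randomized polynomial-time algorithms for two tasks.
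\begin{enumerate}[(i)]
    \item From $(k\log d)^{O(1)}$ samples, a fraction $\varepsilon$ of which is arbitrary, a $k$-sparse vector is estimated within a constant multiple of the noise level (Theorem \ref{thm:sparse}).
    For a suitable $\lambda$, the method of \citet{yagishita2024} keeps this accuracy when started from the estimate (Corollary \ref{cor:warm}).
    \item With $d^{O(1)}$ uncorrupted covariate vectors and any responses, problem \eqref{problem:LTS} is solved within a factor $1+\delta$, up to an exponentially small additive term (Theorem \ref{thm:ptas}).
\end{enumerate}
When only a fraction $\alpha$ of the samples are inliers and $\pi<\alpha^2/8$, the same method returns a short list containing a good estimate (Theorem \ref{thm:list}).
To our knowledge, no polynomial-time algorithm was known for any of these tasks under general sub-Gaussian designs.
The exponents depend on the fixed parameters, and the algorithms are not meant for practical use.

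The proofs rest on a limit theorem.
\citet{sudakov1978} and \citet{diaconis1984} showed that a spread-out random vector whose norm concentrates is nearly normal along most \emph{Gaussian} directions.
We show that if all of its bounded quadratic forms concentrate, then it is nearly normal along most directions drawn from \emph{any sub-Gaussian} law.
The statement also holds for the pseudo-distributions of semidefinite programming.
Hence, whenever a coefficient vector fits the data better than a given normal law on coefficients, one can sample a quadratic form that tells the two apart with constant probability.
An entropy bound shows that $O(\log d)$ such forms suffice, so they are all guessed correctly with probability $d^{-O(1)}$.

Several ingredients come from earlier work.
Entropy is used to bound the number of rounds in global correlation rounding \citep{barak2011}.
Its matrix version appears in separability testing \citep{brandao2011} and in online learning of quantum states \citep{aaronson2018}.
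Removing samples that contradict a moment condition is the filtering idea of \citet{dkk2016}.
Our use of large Gaussian noise in a multilinear form is modeled on an entropy estimate of \citet{latala2006}.

After the preliminaries below, Section \ref{sec:clt} states the limit theorem and Section \ref{sec:search} turns it into a search algorithm.
Section \ref{sec:lts} applies the algorithm to trimmed squares, and Section \ref{sec:conclusion} discusses what remains open.
The longer proofs are collected in Appendix \ref{sec:proofs}.

\subsection{Notation and Preliminaries}
We write $[n]=\{1,\ldots,n\}$ and assume $d\ge3$.
For vectors, matrices, and tensors, $\ip{\cdot}{\cdot}$ and $\|\cdot\|_1$ are entrywise.
The operator, Frobenius, and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_F$, and $\|\cdot\|_*$.
The symbol $\mathcal A$ denotes the symmetric matrices $A$ of the appropriate size with $\|A\|_\op\le1$.
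The constant $C$ may change between occurrences and never depends on $n$, $d$, or $k$.

A random vector $x$ is \emph{$K$-sub-Gaussian} if $\E\cosh\ip{v}{x}\le\exp(K^2\|v\|_2^2/2)$ for all $v$.
It need not be centered, and it satisfies $\E\ip{v}{x}^2\le K^2\|v\|_2^2$.
Linear contractions preserve the property.
By convexity of $\cosh$, the constants $K$ add under sums of arbitrarily dependent vectors.

A \emph{pseudo-expectation} of degree $2j$ is a linear functional $\pE$ on polynomials in $\beta\in\R^d$ of degree at most $2j$ such that $\pE1=1$ and $\pE q^2\ge0$ whenever $\deg q\le j$.
It satisfies the Cauchy--Schwarz inequality.
Ordinary expectations, including evaluations at a point, are examples.
We use the following known facts.
\begin{enumerate}[(F1)]
    \item If $x$ is $1$-sub-Gaussian, then $(Cj)^j\|v\|_2^{2j}-\E\ip{x}{v}^{2j}$ is a sum of squares of polynomials in $v$, for every $j$ and an absolute constant $C$.
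    This is the main theorem of \citet{dhpt2025}, applied to $x$ multiplied by an independent random sign.
    \item There is an absolute constant $c_G\in(0,1]$ such that, for a positive semidefinite quadratic form $Q$ on symmetric matrices, one can find in polynomial time $A\in\mathcal A$ with $Q(A)\ge c_G\max_{\mathcal A}Q$.
    Indeed, \citet[Theorem 1.1]{naor2014} maximize a bilinear form over pairs of orthogonal matrices within a constant factor.
    By Cauchy--Schwarz, the symmetric part of one member of the pair serves as $A$.
    \item On a convex set of diameter $D$, the projected online subgradient method has average regret at most $2D\Lambda/\sqrt T$ against any $T$ convex $\Lambda$-Lipschitz losses \citep{zinkevich2003}.
    \item Let $\mathcal Z$ be a closed convex set of positive semidefinite matrices of order $d+1$ and trace at most $2$.
    Follow-the-regularized-leader, with the von Neumann entropy of $\operatorname{diag}(Z,2-\tr Z)/2$, chooses $Z_t\in\mathcal Z$ from $A_1,\ldots,A_{t-1}\in\mathcal A$ so that
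    $\sum_{t\le T}\ip{A_t}{Z-Z_t}\le C\sqrt{T\log d}$ for all $Z\in\mathcal Z$.
    See \citet[Theorem 2.11]{shalev2012}; the required strong convexity is the quantum Pinsker inequality.
\end{enumerate}
Running time counts arithmetic operations.
Our convex subproblems are posed on polynomially bounded sets that contain a known relative ball of inverse polynomial radius.
They can thus be solved to inverse polynomial accuracy in polynomial time, as can the one-dimensional Gaussian integrals below.
Errors of this size are absorbed in the constants, and we omit them.

\section{Normal approximation along sub-Gaussian directions}\label{sec:clt}
The following invariance principle is the basis of all our algorithms.

\begin{theorem}\label{thm:clt}
For every $J\in\mathbb N$, $B\ge1$, and $\delta>0$ there is $\eta>0$, independent of $d$, with the following property.
Let $\Sigma\succeq0$ with $\tr\Sigma\le1$.
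Let $\pE_1,\pE_2$ be pseudo-expectations of degree $4J$, each of which satisfies
\begin{equation}\label{eq:concentration}
    \pE\|\beta\|_2^{2j}\le B,\qquad \pE\ip{v}{\beta}^2\le\eta,\qquad \pE\big(\beta^\top A\beta-\ip{A}{\Sigma}\big)^2\le\eta
\end{equation}
for all $j\le2J$, all unit vectors $v$, and all $A\in\mathcal A$.
Then every $1$-sub-Gaussian $x$ satisfies
\[
    \E\,\big|\pE_1\ip{x}{\beta}^j-\pE_2\ip{x}{\beta}^j\big|\le\delta\qquad(j\le J).
\]
\end{theorem}

Concentration of the norm alone would not suffice.
If $\beta$ is uniform on $\{\pm e_1,\ldots,\pm e_d\}$ and $x$ is uniform on $\{\pm1\}^d$, then $\ip{x}{\beta}$ is always $\pm1$.
The last condition in \eqref{eq:concentration} excludes this example through a diagonal matrix of signs.

To put the theorem in a form suited to optimization, fix $R\in[1,d]$ and define
\begin{align*}
    \mathcal B&\coloneqq\{\beta\mid\|\beta\|_2\le1,\ \|\beta\|_1\le R\},\\
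    \mathcal Z&\coloneqq\bigg\{Z=\begin{pmatrix}1&m^\top\\ m&S\end{pmatrix}\succeq0\ \bigg|\ \tr S\le1,\ \|m\|_1\le R,\ \|S\|_1\le R^2\bigg\}.
\end{align*}
Each $Z\in\mathcal Z$ determines the normal law with mean $m$ and covariance $\Sigma=S-mm^\top$.
We write $\E_Z$ for expectation over $\beta$ under this law.
Let $\mathcal P$ be the convex set of pseudo-expectations of degree $4J$ with $\pE\|\beta\|_2^{2j}\le1$ for $j\le2J$ and $\|\pE\beta^{\otimes j}\|_1\le R^j$ for $j\le4J$.
With $\bar\beta=(1,\beta)$, put
\[
    \phi_A(\beta)\coloneqq\ip{A}{\bar\beta\bar\beta^\top-Z}.
\]
For $\beta\in\mathcal B$, the evaluation at $\beta$ belongs to $\mathcal P$, the matrix $\bar\beta\bar\beta^\top$ belongs to $\mathcal Z$, and $|\phi_A(\beta)|\le4$ for $A\in\mathcal A$.
The map $\bar\beta\mapsto\beta-m$ has norm at most $\sqrt2$.
Hence, for unit $v$ and $A'\in\mathcal A$, the polynomials
\begin{equation}\label{eq:tests}
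    \ip{v}{\beta-m}\qquad\text{and}\qquad\tfrac12\big\{(\beta-m)^\top A'(\beta-m)-\ip{A'}{\Sigma}\big\}
\end{equation}
are of the form $\phi_A$ with $A\in\mathcal A$.

\begin{corollary}\label{cor:clt}
For every $J$ and $\delta>0$ there is $\eta\in(0,1]$, independent of $d$ and $R$, with the following property.
If $Z\in\mathcal Z$ and $\pE\in\mathcal P$ satisfy $\max_{A\in\mathcal A}\pE\phi_A^2\le\eta$, then
$\E|\pE\ip{x}{\beta}^j-\E_Z\ip{x}{\beta}^j|\le\delta$ for every $1$-sub-Gaussian $x$ and $j\le J$.
\end{corollary}

\begin{proof}
We apply Theorem \ref{thm:clt} to the variable $\beta-m$ under $\pE$ and $\E_Z$.
Its moments are bounded under both, since $(2\|\beta\|_2^2+2)^j-\|\beta-m\|_2^{2j}$ is a sum of squares.
The polynomials \eqref{eq:tests} give the other two conditions in \eqref{eq:concentration} for $\pE$, with $4\eta$ in place of $\eta$.
With $A'=vv^\top$ they also give $\|\Sigma\|_\op\le\eta+2\sqrt\eta\le3\sqrt\eta$.
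Under $\E_Z$, the variance of $(\beta-m)^\top A'(\beta-m)$ is at most $2\|\Sigma\|_\op\tr\Sigma$.
Thus \eqref{eq:concentration} holds for both functionals with $6\sqrt\eta$ in place of $\eta$.

Let $D_i=(\pE-\E_Z)\ip{x}{\beta-m}^i$.
Then $\E|D_i|\to0$ uniformly as $\eta\to0$, and $\E D_i^2\le C$ by (F1).
The claim follows from the binomial expansion and
$\E|\ip{x}{m}^{j-i}D_i|\le(\E|D_i|)^{1/2}(\E\ip{x}{m}^{4(j-i)}\,\E D_i^2)^{1/4}$.
\end{proof}

\section{Search algorithm over normal laws}\label{sec:search}
This section considers the maximization of $\frac1n\sum_if_i(\ip{x_i}{\beta})$ for arbitrary bounded Lipschitz functions $f_i$.
We call vectors $\tilde x_1,\ldots,\tilde x_n$ \emph{$(J,\xi)$-regular} if some $1$-sub-Gaussian $x$ satisfies
\begin{equation}\label{eq:regular}
    \frac1n\sum_{i=1}^n|\ip{M}{\tilde x_i^{\otimes j}}|\le\E|\ip{M}{x^{\otimes j}}|+\xi\|M\|_1
\end{equation}
for all $j\le J$ and all tensors $M$ of order $j$.
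Lemma \ref{lemma:sample} shows that independent samples are regular with high probability.

\begin{theorem}\label{thm:search}
For every $\delta\in(0,1)$, $\Lambda>0$, and $N\in\mathbb N$ there are constants $J\ge4$ and $C\ge1$ and a randomized algorithm with the following property.
Its input consists of $R\in[1,d]$, $\nu\in(0,1/2)$, vectors $x_1,\ldots,x_n$, and $\Lambda$-Lipschitz functions $f_{il}:\R\to[0,1]$ for $i\in[n]$, $l\in[N]$.
It returns a list of elements of $\mathcal Z$ in time $(nd)^C\log(1/\nu)$.

Suppose that $x_i=\tilde x_i$ for $i$ in some $G\subset[n]$, where $\tilde x_1,\ldots,\tilde x_n$ are $(J,\xi)$-regular with $\xi\le R^{-J}/C$.
Then, for each $\beta^\circ\in\mathcal B$, with probability at least $1-\nu$ the list contains $Z$ such that
\begin{equation}\label{eq:good}
    \|\Sigma\|_\op\le\delta,\qquad
    \frac1n\sum_{i=1}^n\E_Zf_{il}(\ip{x_i}{\beta})\ge\frac1n\sum_{i\in G}f_{il}(\ip{x_i}{\beta^\circ})-\delta\quad(l\in[N]).
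\end{equation}
\end{theorem}

The algorithm knows neither $G$ nor the law of $x$.
It works with polynomial majorants of the $f_{il}$.
Let $w_J(z)$ be the Taylor polynomial of degree $J$ of $\cosh(z/2)$.

\begin{lemma}\label{lemma:majorant}
For $\Lambda,\omega>0$ there are $J\ge4$ and a finite set of polynomials of degree at most $J$ such that every $\Lambda$-Lipschitz $f:\R\to[0,1]$ satisfies $f\le p\le f+\omega w_J$ on $\R$ for some $p$ in the set.
One can select $p$ from the values of $f$ on a fixed finite grid.
\end{lemma}

\begin{proof}
Give the continuous functions that are $o(\cosh(z/2))$ the norm $\sup_z|f(z)|/\cosh(z/2)$.
Polynomials are dense in this space.
Indeed, a functional annihilating them is a signed measure whose moments vanish and whose Fourier transform is analytic in a strip, so it is zero.

Rounding the values on a finite grid divides the admissible $f$ into finitely many classes of diameter at most $\omega/8$.
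Each class therefore has a polynomial $p_0$ with $|p_0-f|\le\frac\omega4\cosh(z/2)$ for all its members.
For large $J$ we have $|p_0-f|\le\frac\omega2w_J$.
To see this, note that outside a fixed interval a single term of $\frac\omega2w_J$ dominates $|p_0|+1$, and inside it $2w_J\ge\cosh(z/2)$.
Take $p=p_0+\frac\omega2w_J$.
\end{proof}

Set $\tau=\delta/6$ and take $J$ from Lemma \ref{lemma:majorant} with $\omega=\tau^3/6$.
Given $Z$, functions $f_1,\ldots,f_n$ with majorants $p_1,\ldots,p_n$, and $U\subset[n]$, define
\[
    g_i\coloneqq\E_Zf_i(\ip{x_i}{\beta}),\qquad
    \Phi_U(\pE)\coloneqq\frac1n\sum_{i\in U}\big(\min\{\pE p_i(\ip{x_i}{\beta}),1\}-g_i\big).
\]
The concave function $\Phi_U$ measures how much better $\pE$ fits the data than the normal law does.
Algorithm \ref{alg:test} looks for a pseudo-expectation that fits better while its quadratic forms concentrate around those of $Z$.
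By Corollary \ref{cor:clt}, such a gain must come from outliers, which are then removed.
When none is found, the matrices met along the way separate $Z$ from every substantially better point of $\mathcal B$.
The constant $\eta$ and the lengths $T_1\le d^C$ and $T_2\le C\log d$ are fixed in Appendix \ref{sec:proof-search}.

\begin{algorithm}[H]
\caption{Sampling a separating quadratic form}
\label{alg:test}
\begin{algorithmic}
\STATE {\bfseries Input:} $Z\in\mathcal Z$ and $f_1,\ldots,f_n$.
\STATE Set $U\leftarrow\{i\mid\|x_i\|_2^2\le2d/\tau\}$.
\REPEAT
\STATE Start the method (F3) on $\mathcal P$ afresh.
\FOR{$t=1,\ldots,T_1$}
\STATE Let $\pE_t$ be the current iterate, and obtain $A_t$ from (F2) for the form $A\mapsto\pE_t\phi_A^2$.
\STATE Update the iterate with the loss $L_t(\pE)\coloneqq\pE\phi_{A_t}^2/(c_G\eta)-\Phi_U(\pE)$.
\ENDFOR
\STATE If some $t$ has $L_t(\pE_t)\le-2\tau$, choose one and delete from $U$ all $i$ with $\pE_tp_i(\ip{x_i}{\beta})>g_i+\tau$.
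\UNTIL no such $t$ was found in this pass.
\STATE Return $A_t$ for a uniformly random $t\in[T_1]$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{One trial of the search}
\label{alg:search}
\begin{algorithmic}
\FOR{$t=1,\ldots,T_2$}
\STATE Compute $Z_t\in\mathcal Z$ from $A_1,\ldots,A_{t-1}$ by (F4) and add it to the list.
\STATE Draw $l$ uniformly from $\{0,1,\ldots,N\}$.
\STATE If $l\ge1$, obtain $A$ from Algorithm \ref{alg:test} with $Z_t$ and $f_{1l},\ldots,f_{nl}$.
\STATE If $l=0$, let $v$ be a top unit eigenvector of the covariance of $Z_t$, and let $\phi_A$ be one of the two polynomials \eqref{eq:tests} with $A'=vv^\top$, chosen at random.
\STATE Set $A_t\leftarrow\pm A$ with a random sign.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm of Theorem \ref{thm:search} joins the lists of $d^C\log(1/\nu)$ independent trials.

\section{Global guarantees for trimmed squares}\label{sec:lts}
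We make the following assumption on the clean covariates.

\begin{assumption}\label{assume}
The vectors $\tilde x_1,\ldots,\tilde x_n$ are independent copies of a $1$-sub-Gaussian $x$.
For known constants $\theta\in(0,1]$ and $\pi\in[0,1)$, it holds that $\Pr(|\ip{x}{v}|<\theta)\le\pi$ for every unit vector $v$.
\end{assumption}

The matrix $\E xx^\top$ is unknown, but the assumption bounds its condition number by $1/\{\theta^2(1-\pi)\}$.
If all $\ip{x}{v}$ have densities bounded by one constant, then $\pi$ can be made arbitrarily small.
After scaling, this covers well-conditioned normal laws, arbitrary mixtures of them with bounded means, and any sub-Gaussian vector perturbed by independent isotropic normal noise.

A \emph{reference fit} is a $k$-sparse vector $\beta^\circ$ together with a set $G\subset[n]$ on which $x_i=\tilde x_i$.
We put
\[
    \sigma\coloneqq\Big\{\frac1n\sum_{i\in G}(y_i-x_i^\top\beta^\circ)^2\Big\}^{1/2},\qquad
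    s(\beta)\coloneqq\Big\{\frac1nT_h(y-X\beta)\Big\}^{1/2}.
\]
The responses, the remaining covariates, and the reference fit may depend arbitrarily on the clean covariates.
In a contaminated linear model, $\beta^\circ$ is the true vector and $\sigma$ is the empirical noise level.

In the theorems below, $C$ depends only on $\theta,\pi$ and on whichever of $\varepsilon,\delta,\alpha$ appear.
The algorithms receive these constants, the sparsity $k$, and a precision parameter $\ell\in\mathbb N$, and they run in time $(nd\ell)^C$.
\emph{With high probability} means that the clean covariates lie in an event of probability at least $1-n^{-1/4}$ on which, for all admissible data and reference fits, the algorithm succeeds with probability at least $1-2^{-n}$.

\begin{theorem}\label{thm:sparse}
Suppose Assumption \ref{assume}, $2\varepsilon+\pi<1$, $h\ge(1-\varepsilon)n$, and $n\ge(Ck\log d)^C$.
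There is an algorithm that returns a $k$-sparse $\hat\beta$ such that, for a reference fit with $|G|\ge h$, with high probability
\[
    s(\hat\beta)\le\max\{C\sigma,\,2^{-\ell}s(0)\},\qquad
    \|\hat\beta-\beta^\circ\|_2\le C\big(\sigma+2^{-\ell}\|\beta^\circ\|_2\big).
\]
\end{theorem}

The range of $\varepsilon$ cannot be enlarged in general.
Suppose that $\Pr(\ip{x}{v}=0)>1-2\varepsilon$ for a nonzero $k$-sparse $v$.
For large $n$, the rows with $\ip{x_i}{v}\ne0$ can then be split into two groups of size at most $\varepsilon n$.
Suitable responses make both $0$ and any chosen multiple of $v$ fit $(1-\varepsilon)n$ samples exactly.
For example, independent random signs satisfy Assumption \ref{assume} with $\pi=1/2$ and a small absolute $\theta$, by the Berry--Esseen theorem.
For $k\ge2$, Theorem \ref{thm:sparse} then covers every $\varepsilon<1/4$, and no estimator tolerates $\varepsilon>1/4$.

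The estimate is a safe starting point for local methods.

\begin{corollary}\label{cor:warm}
On the event of success in Theorem \ref{thm:sparse}, let $\lambda=n\,s(\hat\beta)/\sqrt k$ be positive.
Every $\beta$ whose objective value in \eqref{problem:SLTS} does not exceed that of $\hat\beta$ satisfies $\|\beta-\beta^\circ\|_2\le C(\sigma+2^{-\ell}\|\beta^\circ\|_2)$.
This remains true if the intercept is not penalized.
\end{corollary}

The corollary applies to the global minimizer of \eqref{problem:SLTS}.
It also applies to all iterates of the method of \citet{yagishita2024}, started from $\hat\beta$ with the optimal auxiliary variable.
That method decreases an objective whose minimum over the auxiliary variable is the objective of \eqref{problem:SLTS}.

For the unpenalized problem with uncorrupted covariates, the constant factor can be brought arbitrarily close to one.
No bound on the condition number is needed here.

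\begin{theorem}\label{thm:ptas}
Suppose Assumption \ref{assume}, $2\varepsilon+\pi<1$, $h\ge(1-\varepsilon)n$, $\delta\in(0,1)$, and $n\ge(Cd)^C$.
Let $x_i=\Gamma\tilde x_i$ for all $i$, where $\Gamma$ is an unknown invertible matrix, and let $y\in\R^n$ be arbitrary.
There is an algorithm that returns $\hat\beta$ such that, with high probability,
\[
    T_h(y-X\hat\beta)\le(1+\delta)\min_{\beta\in\R^d}T_h(y-X\beta)+4^{-\ell}\,T_h(y).
\]
\end{theorem}

\subsection{Extension to a minority of inliers}
When outliers form a majority, one can only ask for a list of candidates.

\begin{theorem}\label{thm:list}
Suppose Assumption \ref{assume}, $\alpha\in(0,1]$, $\pi<\alpha^2/8$, and $n\ge(Ck\log d)^C$.
There is an algorithm that, given $\sigma_0>0$, returns at most $4/\alpha$ vectors with the following property.
For a reference fit with $|G|\ge\alpha n$, $\sigma\le\sigma_0$, and $\|\beta^\circ\|_2\le2^\ell\sigma_0$, with high probability one of them is within distance $C\sigma_0$ of $\beta^\circ$.
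\end{theorem}

In contrast to \citep{karmalkar2019,raghavendra2020,bakshi2024}, no certificate of anti-concentration is assumed.
For statistical query algorithms, the exponent must grow as $\alpha$ decreases, even for Gaussian designs \citep{dkpps2021}.

\section{Concluding Remarks}\label{sec:conclusion}
Sub-Gaussian tails, a small-ball property, and polynomially many samples suffice to approximate the LTS globally in polynomial time.
Under the same conditions, sparse regression tolerates every outlier fraction below $(1-\pi)/2$.
We have not tracked the exponents, and reducing them is the main obstacle to practical use.
The factor $1+\delta$ is proved only without a penalty and without corrupted covariates, and the results for corrupted covariates need a bounded condition number.
Whether these restrictions can be removed, and whether sub-exponential tails suffice, remains open.

\appendix

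\vspace{2em}
{\LARGE\bf\noindent Appendix}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:clt}}
We begin with two inequalities for functions of a noisy observation of $x$, in the spirit of \citet{russo2016}.

\begin{lemma}\label{lemma:information}
Let $x$ be $1$-sub-Gaussian, and let $\mathcal I$ be its mutual information with a random variable $Y$.
For a vector-valued function $F$ and a matrix-valued function $S$ with $0\preceq S\preceq\mu\,\Id$,
\begin{align}
    \big(\E|\ip{x}{F(Y)}|\big)^2&\le(2\mathcal I+2)\,\E\|F(Y)\|_2^2,\label{eq:info-linear}\\
    \E\,x^\top S(Y)x&\le4\mu\mathcal I+2\,\E\tr S(Y).\label{eq:info-quadratic}
\end{align}
If $Y=\psi(x)+g$ with $g$ an independent standard normal vector, then $\mathcal I\le\E\|\psi(x)\|_2^2/2$.
\end{lemma}

\begin{proof}
The Donsker--Varadhan inequality gives $\E f(x,Y)\le\mathcal I+\log\sup_{y}\E e^{f(x,y)}$.
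For $f=u|\ip{x}{F}|-u^2\|F\|_2^2/2$ the supremum is at most $2$, and optimizing over $u>0$ gives \eqref{eq:info-linear}.
For \eqref{eq:info-quadratic}, scale to $\mu=1$.
For fixed $S$,
\[
    \E e^{x^\top Sx/4}=\E\cosh\ip{x}{(S/2)^{1/2}g}\le\E e^{g^\top Sg/4}=\det(\Id-S/2)^{-1/2}\le e^{\tr S/2},
\]
so we may take $f=x^\top Sx/4-\tr S/2$.
Finally, $\mathcal I$ is at most the mean Kullback--Leibler divergence of $N(\psi(x),\Id)$ from $N(0,\Id)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Put $\pD=\pE_1-\pE_2$ and $\pS=\pE_1+\pE_2$, so that $|\pD[qq']|^2\le\pS q^2\cdot\pS q'^2$.
For a vector $z$, write $\hat z$ for the polynomial $\ip{z}{\beta}$.
Let $\Delta_j(\eta)$ be the supremum of $\E|\pD\hat x^j|$ over all dimensions and all data that satisfy the hypotheses.
We prove by induction that $\Delta_j(\eta)\to0$ as $\eta\to0$.
Clearly $\Delta_0=0$ and $\Delta_1\le2\sqrt\eta$, so let $2\le j\le J$.
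Constants $C$ in this proof depend only on $J$ and $B$.

\medskip\noindent\emph{Step 1: moment bounds.}
Let $z_1,\ldots,z_r$ be $K$-sub-Gaussian and arbitrarily dependent.
By polarization, $\hat z_1\cdots\hat z_r$ is a fixed linear combination of $r$th powers of signed sums of the $\hat z_i$.
Hence (F1) and \eqref{eq:concentration} give
\begin{equation}\label{eq:moments}
    \E\,\pS(\hat z_1\cdots\hat z_r)^2\le CK^{2r}\qquad(r\le2J).
\end{equation}
For $q=\hat z_1\cdots\hat z_{j-2}$, polarization also gives $\E|\pD q|\le CK^{j-2}\Delta_{j-2}$.
For $A\in\mathcal A$,
\[
    \pD[q\,\beta^\top A\beta]=\pD\big[q\,(\beta^\top A\beta-\ip{A}{\Sigma})\big]+\ip{A}{\Sigma}\,\pD q\le(2\eta\,\pS q^2)^{1/2}+|\pD q|.
\]
Taking the supremum over $A$ and then the expectation, we obtain
\begin{equation}\label{eq:nuclear}
    \E\big\|\pD[q\,\beta\beta^\top]\big\|_*\le CK^{j-2}\big(\sqrt\eta+\Delta_{j-2}\big).
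\end{equation}

\medskip\noindent\emph{Step 2: separated blocks of coordinates.}
Rotate so that $\pS[\beta\beta^\top]$ is diagonal with entries $\mu_1\ge\mu_2\ge\cdots$.
Then $\sum_a\mu_a\le2B$ and $\mu_a\le\min\{2\eta,2B/a\}$.
Fix $\gamma\in(0,1)$ and $L\in\mathbb N$.
Below, $o(1)$ denotes a quantity that tends to $0$ with $\eta$ at a rate depending only on $\gamma,L,J,B$.

Place mass $\mu_a$ at the point $\log a$ of the real line.
A greedy scan yields a nonempty set $\mathcal Q$ of at most $C/\gamma$ points such that each component of $\R\setminus\mathcal Q$ has mass at most $\gamma$.
Let $V_l$ be the closed neighborhood of $\mathcal Q$ of radius $lL$.
Some $l\in[L]$ has mass at most $2B/L$ on $V_{l+1}\setminus V_l$, and we discard the indices lying there.
The other indices are divided into blocks of two kinds.
\begin{itemize}
    \item A \emph{light} block consists of the indices in one component of $\R\setminus V_{l+1}$.
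    Its mass is at most $\gamma$.
    \item A \emph{narrow} block consists of the indices in $V_l$ that lie in one component of $V_{l+1}$.
    The ratio of its largest to its smallest index is at most $W\coloneqq\exp(CL^2/\gamma)$.
\end{itemize}
There are at most $C/\gamma$ blocks.
They are linearly ordered, and any two are at distance at least $L$ on the logarithmic scale.

For a nonempty block $I$, let $a$ be its smallest index and $\mu=\mu_a$.
Subscripts $I$ and $<$ denote the coordinate projections onto $I$ and onto the union of the earlier blocks.
That union has at most $e^{-L}a$ indices.
Since $\pS\ip{v}{\beta_I}^2\le\mu\|v\|_2^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:vector}
    \|\pD[q\,\beta_I]\|_2^2\le\mu\,\pS q^2
\end{equation}
for every polynomial $q$ of degree at most $2J$.

Let $x''$ be the discarded part of $x$, and let $x'=x-x''$.
We have $\E\,\pS(\hat x'')^2\le2B/L$, and $\hat x''$ is a factor of $\hat x^j-(\hat x')^j$.
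By \eqref{eq:moments}, replacing $x$ by $x'$ therefore costs at most $CL^{-1/2}$.
Telescoping over the blocks gives
\begin{equation}\label{eq:split}
    \E|\pD\hat x^j|\le CL^{-1/2}+\sum_I\sum_{r=1}^j\binom jr\Theta(I,r),\qquad
    \Theta(I,r)\coloneqq\E\big|\pD[\hat x_I^{\,r}\,\hat x_<^{\,j-r}]\big|.
\end{equation}
If $\mu=0$, then $\Theta(I,r)=0$ by \eqref{eq:vector}, so we assume $\mu>0$.
The next three steps cover all pairs $(I,r)$.

\medskip\noindent\emph{Step 3: $I$ is light and $r\ge3$.}
By \eqref{eq:concentration}, the variance of $\|\beta_I\|_2^2$ under $\pE_1$ and under $\pE_2$ is at most $\eta$.
Hence (F1) gives $\E\,\pS\hat x_I^4\le C\,\pS\|\beta_I\|_2^4\le C(\gamma^2+\eta)$.
With $q=\hat x_I^{\,r-3}\hat x_<^{\,j-r}$, two uses of Cauchy--Schwarz give
$|\pD[\hat x_I^3q]|\le(\pS\hat x_I^4)^{3/4}(\pS q^4)^{1/4}$.
By H\"older's inequality and \eqref{eq:moments}, $\Theta(I,r)\le C\gamma^{3/2}+o(1)$.

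\medskip\noindent\emph{Step 4: $r=1$, or $I$ is narrow.}
Let $g_2,\ldots,g_j$ be standard normal vectors, independent of each other and of $x$.
Put $t^2=We^L$ and
\[
    Y_i=(x+tg_i)_I\quad(2\le i\le r),\qquad Y_i=(x+g_i)_<\quad(r<i\le j).
\]
A narrow block has at most $Wa$ indices.
By the last part of Lemma \ref{lemma:information}, $Y=(Y_2,\ldots,Y_j)$ has mutual information at most $je^{-L}a/2$ with $x$.
Let $F(Y)=\pD[\beta_I\hat Y_2\cdots\hat Y_j]$.
The average of $\ip{x}{F(Y)}$ over the $g_i$ equals $\pD[\hat x_I^{\,r}\hat x_<^{\,j-r}]$.
Thus \eqref{eq:info-linear} yields
\begin{equation}\label{eq:narrow}
    \Theta(I,r)^2\le(je^{-L}a+2)\,\E\|F(Y)\|_2^2 .
\end{equation}
Removing the large noise from one factor at a time, we have
\[
    F(Y)=\pD[\beta_I\,\hat x_I^{\,r-1}\hat Y_{r+1}\cdots\hat Y_j]+t\sum_{i=2}^rM_ig_i,\qquad
    M_i\coloneqq\pD[q_i\,\beta_I\beta_I^\top],\quad q_i\coloneqq\hat x_I^{\,i-2}\hat Y_{i+1}\cdots\hat Y_j .
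\]
The first term involves only $2$-sub-Gaussian vectors.
By \eqref{eq:vector} and \eqref{eq:moments}, its mean square norm is at most $C\mu$, with $C$ independent of $t$.

The matrix $M_i$ is independent of $g_i$, so $\E\|M_ig_i\|_2^2=\E\|M_i\|_F^2$.
Let $P$ be the spectral projection of $M_i$ for the eigenvalues of modulus greater than $\mu$.
Its range lies in the coordinates $I$ and its rank is at most $\|M_i\|_*/\mu$.
Hence $\pS\|P\beta\|_2^2\le\|M_i\|_*$.
Applying \eqref{eq:vector} to $q_i\hat e$, with $e$ running over an orthonormal basis of that range, gives
\[
    \|M_i\|_F^2\le\mu\|M_i\|_*+\mu\,\pS\big[q_i^2\|P\beta\|_2^2\big]
    \le\mu\|M_i\|_*+\mu\big(\pS\big[q_i^4\|\beta\|_2^2\big]\,\|M_i\|_*\big)^{1/2}.
\]
Since $\|\beta\|_2^2=\E\hat g^2$ for a further standard normal $g$, the bound \eqref{eq:moments} controls $\E\,\pS[q_i^4\|\beta\|_2^2]$ in terms of $t$.
By \eqref{eq:nuclear} and the induction hypothesis, $\E\|M_i\|_*=o(1)$.
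Therefore $\E\|F(Y)\|_2^2\le\mu(C+o(1))$.
As $\mu a\le2B$ and $\mu\le2\eta$, inequality \eqref{eq:narrow} gives $\Theta(I,r)\le Ce^{-L/2}+o(1)$.

\medskip\noindent\emph{Step 5: $I$ is light and $r=2$.}
Put $Y_i=(x+g_i)_<$ for $3\le i\le j$, and let $q=\hat Y_3\cdots\hat Y_j$ and $M=\pD[q\,\beta_I\beta_I^\top]$.
Then $M$ is a function of $Y=(Y_3,\ldots,Y_j)$, and $\Theta(I,2)\le\E|x^\top Mx|$.
Define $P$ from $M$ as in Step 4, and let $S=|M|(\Id-P)+\mu P$, where $|M|=(M^2)^{1/2}$.
We have $0\preceq S\preceq\mu\,\Id$ and $\tr S\le\|M\|_*$.
The mutual information is again at most $je^{-L}a/2$, so \eqref{eq:info-quadratic} and \eqref{eq:nuclear} give $\E\,x^\top Sx\le Ce^{-L}+o(1)$.
Moreover, $|x^\top M(\Id-P)x|\le x^\top Sx$, and \eqref{eq:vector} gives
\[
    |x^\top MPx|^2=\ip{\pD[q\hat x_I\beta_I]}{Px}^2\le\mu\|Px\|_2^2\,\pS(q\hat x_I)^2\le x^\top Sx\cdot\pS(q\hat x_I)^2 .
\]
By \eqref{eq:moments}, $\Theta(I,2)\le Ce^{-L/2}+o(1)$.

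\medskip
Inserting Steps 3--5 in \eqref{eq:split}, we find
\[
    \limsup_{\eta\to0}\Delta_j(\eta)\le C\big(L^{-1/2}+\gamma^{1/2}+\gamma^{-1}e^{-L/2}\big).
\]
Letting $L\to\infty$ and then $\gamma\to0$ finishes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:search}}\label{sec:proof-search}
We first show that Algorithm \ref{alg:test} succeeds with constant probability.

\begin{lemma}\label{lemma:test}
Under the hypotheses of Theorem \ref{thm:search}, the constant $\eta\in(0,1]$ and the length $T_1\le d^C$ can be chosen so that the following holds.
Algorithm \ref{alg:test} runs in polynomial time.
If $\beta^\circ\in\mathcal B$ satisfies
\begin{equation}\label{eq:gap}
    \frac1n\sum_{i\in G}f_i(\ip{x_i}{\beta^\circ})-\frac1n\sum_{i=1}^ng_i\ge6\tau,
\end{equation}
then the output $A$ satisfies $|\phi_A(\beta^\circ)|\ge\kappa$ with probability at least $2\kappa$, where $\kappa=c_G\eta\tau/64$.
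\end{lemma}

\begin{proof}
By the Gaussian moment formula, $\|\E_Z\beta^{\otimes j}\|_1\le CR^j$ for $j\le J$.
Also $\E\,\E_Z\cosh(\ip{x}{\beta}/2)\le\E_Ze^{\|\beta\|_2^2/8}\le2$.
Applying \eqref{eq:regular} to the even moment tensors gives $\frac1n\sum_i\E_Zw_J(\ip{\tilde x_i}{\beta})\le3$.
Hence Lemma \ref{lemma:majorant} yields
\[
    \frac1n\sum_{i\in G}\big|\E_Zp_i(\ip{x_i}{\beta})-g_i\big|\le\tau^3/2 .
\]
The $p_i$ come from a fixed finite set.
We can therefore combine Corollary \ref{cor:clt} with \eqref{eq:regular} for $M=(\pE-\E_Z)\beta^{\otimes j}$.
For a small enough constant $\eta$ and a large enough $C$ in the bound on $\xi$, this gives
\begin{equation}\label{eq:inliers}
    \frac1n\sum_{i\in G}\big|\pE p_i(\ip{x_i}{\beta})-g_i\big|\le\tau^3
    \qquad\text{for all $\pE\in\mathcal P$ with $\max_{A\in\mathcal A}\pE\phi_A^2\le\eta$.}
\end{equation}

Suppose that $L_t(\pE_t)\le-2\tau$.
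Then $\Phi_U(\pE_t)\ge2\tau$, and each summand of $\Phi_U$ is at most $1$, so at least $\tau n$ indices are deleted.
Thus at most $1/\tau$ passes delete anything, whatever the data.
Since $\Phi_U\le1$, we also have $\pE_t\phi_{A_t}^2\le c_G\eta$.
By (F2), the bound \eqref{eq:inliers} applies to $\pE_t$, so the pass deletes at most $\tau^2n$ indices of $G$.
The initialization excludes at most $\tau n$ indices of $G$, because \eqref{eq:regular} with $M=\Id$ gives $\frac1n\sum_i\|\tilde x_i\|_2^2\le2d$.
At termination we therefore have $|G\setminus U|\le2\tau n$.

Identify $\beta^\circ$ with its evaluation functional.
As $\min\{p_i,1\}\ge f_i\ge0$ and $g_i\ge0$, condition \eqref{eq:gap} gives $\Phi_U(\beta^\circ)\ge4\tau$.
The diameter of $\mathcal P$ and the Lipschitz constants of the convex losses $L_t$ are polynomial in $d$.
By (F3), some $T_1\le d^C$ makes the average regret at most $\tau$.
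In the last pass all $L_t(\pE_t)$ exceed $-2\tau$, so the average of $L_t(\beta^\circ)$ is at least $-3\tau$.
Consequently,
\[
    \frac1{T_1}\sum_{t=1}^{T_1}\phi_{A_t}(\beta^\circ)^2\ge c_G\eta\tau=64\kappa .
\]
Each term is at most $16$.
Hence a fraction at least $2\kappa$ of the terms are at least $32\kappa\ge\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:search}]
Let $Z^\circ=\bar\beta^\circ(\bar\beta^\circ)^\top$.
Call round $t$ of Algorithm \ref{alg:search} \emph{successful} if $Z_t$ satisfies \eqref{eq:good} or $\ip{A_t}{Z^\circ-Z_t}\ge\kappa$.
We claim that, given the past, each round is successful with probability at least $\kappa/(N+1)$.

If $Z_t$ violates the inequality in \eqref{eq:good} for some $l\in[N]$, the claim follows from Lemma \ref{lemma:test} and the random sign.
If its covariance has $\|\Sigma\|_\op>\delta$, put $u=\ip{v}{\beta^\circ-m}$.
Either $u^2\ge\delta/2$ or $|u^2-v^\top\Sigma v|\ge\delta/2$.
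One of the two polynomials offered for $l=0$ thus has modulus at least $\delta/4\ge\kappa$ at $\beta^\circ$, and the claim follows again.

Choose $T_2\le C\log d$ so that $\kappa T_2$ exceeds the regret bound in (F4).
All $T_2$ rounds are successful with probability at least $\{\kappa/(N+1)\}^{T_2}\ge d^{-C}$.
In that case some $Z_t$ satisfies \eqref{eq:good}, since otherwise $\sum_t\ip{A_t}{Z^\circ-Z_t}\ge\kappa T_2$.
Independent repetition reduces the failure probability to $\nu$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:lts}}
The randomness of the covariates enters only through the next lemma.

\begin{lemma}\label{lemma:sample}
Suppose Assumption \ref{assume}.
Fix $J$ and $\zeta\in(0,1-\pi]$, and put $c=\theta\zeta/2$ and $\xi=n^{-1/8}$.
If $n\ge(C\log d)^C$, then with probability at least $1-n^{-1/4}$ the vectors $\tilde x_i$ are $(J,\xi)$-regular and
\begin{equation}\label{eq:small-ball}
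    \Big\{\frac1n\sum_{i\in I}\ip{\tilde x_i}{v}^2\Big\}^{1/2}\ge c\|v\|_2-\xi\|v\|_1
\end{equation}
for all $v\in\R^d$ and all $I\subset[n]$ with $|I|\ge(\pi+\zeta)n$.
\end{lemma}

\begin{proof}
Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $\epsilon_i$ be independent random signs.
Symmetrization, contraction, and the maximal inequality for Rademacher sums give
\begin{align*}
    \E\sup_{\|M\|_1\le1}\Big\{\frac1n\sum_i\psi(\ip{M}{\tilde x_i^{\otimes j}})-\E\psi(\ip{M}{x^{\otimes j}})\Big\}
    &\le2\,\E\Big\|\frac1n\sum_i\epsilon_i\tilde x_i^{\otimes j}\Big\|_\infty\\
    &\le2\Big\{\frac{2\log(2d^j)\,\E\|x\|_\infty^{2j}}{n}\Big\}^{1/2}\le\frac{C(\log d)^{(j+1)/2}}{\sqrt n}.
\end{align*}
The supremum is nonnegative, so Markov's inequality applies.
The choice $\psi=|\cdot|$ gives regularity.
The choice $j=1$ and $\psi(z)=-\xi\min\{|z|/\xi,\theta\}$ gives
$\frac1n\sum_i\min\{|\ip{\tilde x_i}{v}|,\theta\}\ge\theta(1-\pi)-c$ for all unit $v$ with $\|v\|_1\le1/\xi$.
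The total failure probability is at most $C(\log d)^{(J+1)/2}n^{-3/8}\le n^{-1/4}$.

Indices outside $I$ contribute at most $\theta(1-\pi-\zeta)$ to the last average.
Hence $\frac1n\sum_{i\in I}|\ip{\tilde x_i}{v}|\ge c$, which implies \eqref{eq:small-ball} for these $v$.
For the other unit vectors, the right-hand side of \eqref{eq:small-ball} is negative.
\end{proof}

From now on we work on this event.
The lower bound on $n$ makes $\xi$ smaller than any required constant multiple of a fixed negative power of $k$.
For $I\subset G$ with $|I|\ge(\pi+\zeta)n$, inequality \eqref{eq:small-ball} implies, for every $b$,
\begin{equation}\label{eq:overlap}
    c\|b-\beta^\circ\|_2\le\Big\{\frac1n\sum_{i\in I}(y_i-x_i^\top b)^2\Big\}^{1/2}+\sigma+\xi\|b-\beta^\circ\|_1 .
\end{equation}
Let $\mathcal H_k$ keep the $k$ entries of largest modulus and set the others to zero.
Then $\|\mathcal H_k(b)-\beta^\circ\|_2\le2\|b-\beta^\circ\|_2$.

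\begin{lemma}\label{lemma:consensus}
Fix $\delta\in(0,1)$.
Given a $k$-sparse $b$, a radius $\rho>0$, and $U\subset[n]$, one can compute in time $(nd)^C\log(1/\nu)$ a $k$-sparse vector $b^+$ and a set $U^+\subset U$ such that the following hold whenever $\rho\ge C\sigma$.
\begin{enumerate}[(i)]
    \item If $\|b-\beta^\circ\|_2\le\rho$, then $|U^+|\ge|U\cap G|-\delta n$ with probability at least $1-\nu$.
    \item If $|U^+\cap G|\ge(\pi+\zeta)n$, then $\|b^+-\beta^\circ\|_2\le12\delta\rho/c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\omega=\delta^2/6$.
Let $\psi$ be the piecewise linear function equal to $1$ on $[-\omega,\omega]$ and to $0$ outside $[-2\omega,2\omega]$.
Set $f_i(z)=\psi((y_i-x_i^\top b)/\rho-z)$ for $i\in U$, and $f_i=0$ otherwise.
Apply Theorem \ref{thm:search} with $N=1$, $R=\sqrt{2k}$, and accuracy $\delta/3$.
For each mean $m$ in the list, form
\[
    b'=b+\rho m,\qquad U'=\{i\in U\mid|y_i-x_i^\top b'|\le\delta\rho\}.
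\]
Choose a pair with the largest $|U'|$, and return $b^+=\mathcal H_k(b')$ and $U^+=U'$.

In case (i), the point $u=(\beta^\circ-b)/\rho$ lies in $\mathcal B$.
All but $n\sigma^2/(\omega\rho)^2\le\delta n/3$ indices of $U\cap G$ have $f_i(\ip{x_i}{u})=1$.
With probability at least $1-\nu$, some listed $Z$ therefore has $\sum_i\E_Zf_i(\ip{x_i}{\beta})\ge|U\cap G|-2\delta n/3$.
By symmetry and unimodality, a centered normal variable falls within $2\omega$ of a point $z$ with $|z|>2\omega$ with probability at most $2\omega/|z|$.
Thus each $i\in U\setminus U'$ contributes at most $2\omega/\delta=\delta/3$ to the sum, and (i) follows.

For (ii), the bounds $\|m\|_2\le1$ and $\|m\|_1\le\sqrt{2k}$ give
$\|b'-\beta^\circ\|_1\le\sqrt{2k}\,(\|b'-\beta^\circ\|_2+2\rho)$.
Use \eqref{eq:overlap} with $I=U^+\cap G$, $\sigma\le\delta\rho$, and $\xi\sqrt{2k}\le\min\{c,\delta\}/2$.
This gives $\|b'-\beta^\circ\|_2\le6\delta\rho/c$.
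\end{proof}

In the remaining proofs, every randomized call is made with failure probability $\nu=2^{-n}/(C\ell)$.

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Take $\zeta=(1-2\varepsilon-\pi)/2$.
Any $h$ indices include at least $(1-2\varepsilon)n=(\pi+2\zeta)n$ indices of $G$.
For $k$-sparse $b$, inequalities \eqref{eq:overlap} and \eqref{eq:regular} with $j=2$ thus give
\begin{equation}\label{eq:sandwich}
    \|b-\beta^\circ\|_2\le\frac2c\big(s(b)+\sigma\big),\qquad s(b)\le\sigma+2\|b-\beta^\circ\|_2 .
\end{equation}
Start from $b=0$ and repeat the following step $\ell$ times, stopping early if $s(b)=0$.
Apply Lemma \ref{lemma:consensus} with $U=[n]$, $\rho=4s(b)/c$, and $\delta=c^2/400\le\zeta$, and replace $b$ by $b^+$ if $s(b^+)<s(b)$.

Suppose that $s(b)\ge C\sigma$ for a large enough $C\ge4$.
Then \eqref{eq:sandwich} gives $\|b-\beta^\circ\|_2\le\rho$.
Part (i) of the lemma gives $|U^+\cap G|\ge(1-2\varepsilon-\delta)n\ge(\pi+\zeta)n$.
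Part (ii) and \eqref{eq:sandwich} then yield
\[
    s(b^+)\le\sigma+24\delta\rho/c=\sigma+0.24\,s(b)\le s(b)/2 .
\]
Since $s(b)$ never increases, the final vector $\hat\beta$ satisfies the first bound.
The second bound follows from \eqref{eq:sandwich}, applied to $\hat\beta$ and to $0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:warm}]
Put $\hat s=s(\hat\beta)$ and $\Delta=\beta-\hat\beta$.
With or without the intercept, the $\ell_1$ norm of $\beta$ exceeds that of $\hat\beta$ by at least $\|\Delta\|_1-3\sqrt k\|\Delta\|_2$.
Comparing the objective values gives
\[
    s(\beta)^2+4\hat s\,k^{-1/2}\|\Delta\|_1\le\hat s^2+12\hat s\|\Delta\|_2 .
\]
In particular, $\|\Delta\|_1\le\sqrt k(\hat s+3\|\Delta\|_2)$.
Apply \eqref{eq:overlap} to $\beta$, with $I$ the indices of $G$ among its $h$ smallest residuals, and apply \eqref{eq:sandwich} to $\hat\beta$.
We obtain
$(c-3\xi\sqrt k)\|\Delta\|_2\le(12\hat s\|\Delta\|_2)^{1/2}+C(\hat s+\sigma)$.
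Hence $\|\Delta\|_2\le C(\hat s+\sigma)$, and Theorem \ref{thm:sparse} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ptas}]
Take $k=d$ and $\zeta$ as above.
We first remove $\Gamma$.
By \eqref{eq:regular} and \eqref{eq:small-ball}, the matrix $\tilde S=\frac1n\sum_i\tilde x_i\tilde x_i^\top$ has eigenvalues in $[c^2/4,2]$.
Replace $x_i$ by $\frac c2(X^\top X/n)^{-1/2}x_i$, which only reparametrizes \eqref{problem:LTS}.
The new vectors are $V\tilde x_i$ for a matrix $V$ with $V^\top V=\frac{c^2}4\tilde S^{-1}$.
Since $V$ is a contraction, they are $(J,\xi d^{J/2})$-regular.
They satisfy \eqref{eq:small-ball} with $c^2/3$ and $\xi\sqrt d$ in place of $c$ and $\xi$.
The preceding proofs use only these two properties.
As $n\ge(Cd)^C$, we may rename the constants and assume $\Gamma=\Id$.

Let $\beta^\circ$ minimize \eqref{problem:LTS}, and let $G$ index its $h$ smallest residuals, so that $\sigma=s(\beta^\circ)$.
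Compute $b$ by Theorem \ref{thm:sparse}.
If $s(b)\le2^{-\ell}s(0)$, then $b$ has the required quality.
Otherwise $0<\sigma\le s(b)\le C_0\sigma$ for a constant $C_0$ that does not depend on $\delta$.
By \eqref{eq:sandwich}, $\rho=4s(b)/c$ is at least $\|b-\beta^\circ\|_2$.
Rescale the responses so that $\rho=1$.
Then $1/C_1\le\sigma\le1$, with $C_1$ also independent of $\delta$.

Choose constants $B$, $\omega$, and $\delta_1$ as specified at the end, and put $N=\lceil B/\omega\rceil$.
Let $\psi_l(z)$ equal $1$ for $|z|\le(l-1)\omega$ and $0$ for $|z|\ge l\omega$, and be linear in between.
Apply Theorem \ref{thm:search} with $R=\sqrt d$, accuracy $\delta_1$, and $f_{il}(z)=\psi_l(y_i-x_i^\top b-z)$.
Here all of $[n]$ is the uncorrupted set, and the comparison point is $\beta^\circ-b\in\mathcal B$.
Draw $\lceil\log_2(1/\nu)\rceil$ samples $\beta'$ from each listed law.
Return the best of $b$ and the vectors $b+\beta'$.

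Consider a law satisfying \eqref{eq:good}.
Since $X^\top X/n\preceq2\,\Id$, each average $\frac1n\sum_if_{il}(\ip{x_i}{\beta'})$ is $\sqrt2/\omega$-Lipschitz in $\beta'$.
By the Gaussian Poincar\'e inequality, its variance is at most $2\delta_1/\omega^2$.
Also $\E_Z\|\beta'\|_2^2\le1$.
If $\delta_1$ is small enough, then with probability at least $1/2$ we have $\|\beta'\|_2\le2$ and all $N$ averages are within $\delta_1^{1/4}$ of their means.
Fix such a sample.

Let $u_1\le\cdots\le u_n$ and $v_1\le\cdots\le v_n$ be the absolute residuals of $\beta^\circ$ and of $b+\beta'$.
Denote their empirical distribution functions by $F_u$ and $F_v$.
The inequalities for the averages give $F_v(l\omega)\ge F_u((l-1)\omega)-2\delta_1^{1/4}$ for $l\in[N]$.
Hence $F_v(z)\ge F_u(z-2\omega)-2\delta_1^{1/4}$ on $[0,B]$.
With $e_i=\max\{v_i-u_i,0\}$,
\[
    \frac1n\sum_{i:\,v_i\le B}e_i^2\le B\int_0^B\max\{F_u(z)-F_v(z),0\}\,dz\le2B\omega+2B^2\delta_1^{1/4}.
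\]
Sorting is nonexpansive in every $\ell_p$ norm, and $\|b+\beta'-\beta^\circ\|_2\le3$.
Thus \eqref{eq:regular} bounds $\frac1n\sum_ie_i^4$ and $\frac1n\sum_{i\le h}v_i^2$ by an absolute constant $C_2$.
At most $C_2n/B^2$ indices $i\le h$ have $v_i>B$.
By Cauchy--Schwarz, they contribute at most $C_2/B$ to $\frac1n\sum e_i^2$.
Therefore
\[
    s(b+\beta')\le\sigma+\Big\{\frac1n\sum_{i\le h}e_i^2\Big\}^{1/2}\le\sigma+\big\{C_2/B+2B\omega+2B^2\delta_1^{1/4}\big\}^{1/2}.
\]
Choose $B$ large, then $\omega$ small, and then $\delta_1$ small, so that the last term is at most $\delta/(3C_1)$.
Then $s(b+\beta')^2\le(1+\delta/3)^2\sigma^2\le(1+\delta)\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
Take $\zeta=\alpha^2/8-\pi$ and $\delta=c/24\le\alpha/4$.
We maintain a radius $\rho$ and a list of at most $4/\alpha$ vectors, each $k$-sparse, one of which is within $\rho$ of $\beta^\circ$.
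Initially the list is $\{0\}$ and $\rho=2^\ell\sigma_0$.
While $\rho\ge C\sigma_0$, we halve $\rho$ by the following round.

Set $U=[n]$ and start an empty new list.
For each $b$ in the old list, call Lemma \ref{lemma:consensus} repeatedly.
Whenever $|U^+|\ge\alpha n/4$, add $b^+$ to the new list and remove $U^+$ from $U$.
As soon as $|U^+|<\alpha n/4$, pass to the next $b$.
The removed sets are disjoint, so the new list has at most $4/\alpha$ members.

Consider the last call for a vector $b$ within $\rho$ of $\beta^\circ$.
Part (i) of the lemma shows that $|U\cap G|<\alpha n/4+\delta n\le\alpha n/2$ at that time.
Hence at least $\alpha n/2$ indices of $G$ have been removed, and one removed set contains at least $\alpha^2n/8=(\pi+\zeta)n$ of them.
By part (ii), the corresponding $b^+$ is within $\rho/2$ of $\beta^\circ$.
After at most $\ell$ rounds we have $\rho<C\sigma_0$, as required.
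\end{proof}

\end{document}
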